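# Monotone confidence intervals for correctly specified and misspecified Cox models

Claude

*Autonomous unpublished manuscript*

## Abstract

A confidence interval (CI) for a hazard ratio should not become less favorable to a treatment when an event in the treated arm is removed or postponed. The robust Wald CI can violate this requirement, and the robust likelihood CI of Shao and Guo was proposed as a remedy. We show that it can violate the requirement too. We then study when monotonicity can be achieved and what it costs, for unweighted data with finite follow-up and bounded baseline covariates.

For the correctly specified Cox model, under mild nondegeneracy conditions, we find the exact asymptotic information bound for monotone confidence limits. It can be an arbitrarily small fraction of the Cox information. We construct a limit that attains the bound and is monotone on every data set.

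Robustness to misspecification changes the answer. Whenever the bound is below the Cox information, no monotone limit that is robust for the Lin–Wei parameter converges to the true value. This can occur in a covariate-adjusted randomized trial. For two arms with continuous hazards and no covariates, the robust likelihood limit can be made monotone at no first-order cost if an explicit function of the hazards is positive, as it is under equal censoring. If that function is negative somewhere, no consistent robust limit can respect postponement. Finally, when censoring is unrestricted, no nontrivial continuous summary of the treated survival curve has a consistent estimator that respects both removal and postponement.

## 1 Introduction

The sandwich variance of Lin and Wei[1] (1989) is the standard protection against misspecification of the Cox[2] model. Shao and Guo[3] (2025) noticed a defect of the resulting Wald CI in an HIV prevention trial: deleting infections from the experimental arm can raise the upper limit for the hazard ratio. This is related to the effect described by Hauck and Donner[4] (1977). Shao and Guo derived a robust likelihood CI and stated that its upper limit is monotone in the number of such events. That holds in their example, but Section 6.1 shows that it fails in general. It is therefore natural to ask whether any procedure can be robust, monotone and accurate at once.

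Monotonicity has been required of tests for 2×2 tables since Barnard[5] (1947). For censored data, Oakes[6] (1993) and Nishikawa and Tango[7] (2003) observed that lengthening a survival time can lower the Kaplan–Meier estimate. Gill[8] (1980) related monotone weights to the consistency of rank tests against ordered alternatives, and Coolen-Maturi and Coolen[9] (2023) studied a monotonicity property of weighted log-rank statistics. In linear regression the analogous issue is that of negative implied weights[10]. These works concern particular statistics. The efficiency theory of the Cox model[11] covers general procedures, but does not impose monotonicity.

In this article we study all monotone procedures together. Theorems 1 and 2 give the exact information bound under the Cox model and a procedure attaining it. Theorem 3 shows that any loss of information turns into inconsistency once robustness is also required. Theorem 4 settles the misspecified two-arm problem with continuous hazards, apart from a boundary case. Theorem 5 shows that the Kaplan–Meier anomaly is shared by every consistent estimator, and so is not avoided by switching to survival probabilities or restricted means.

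Two ideas are borrowed. Transferring the level of a monotone test by coupling is classical[12]. One-sided bounds given by projection on a convex cone were developed by Rieder[13] for models whose tangent set is a cone. In our problem the tangent set is linear, and the cone comes from the restriction on the procedure.

## 2 Notation and the results of Lin and Wei (1989)

We observe $n$ iid records $O=(X,\delta,Z,W)$. Here $X\in(0,\tau]$ is the follow-up time, $\delta$ is the event indicator, $Z=1$ marks the experimental arm, and $W$ is a bounded, possibly empty, vector of covariates. Let $N(t)=\delta I\{X\le t\}$ and $Y(t)=I\{X\ge t\}$. The cumulative event hazard $\Lambda(t\mid z,w)$ is always continuous and finite, and $M=N-\int Y\,d\Lambda(\cdot\mid Z,W)$. We write
$$P(X\ge t\mid z,w)=e^{-\Lambda(t\mid z,w)}G(t\mid z,w),$$
where $G$ is the censoring survival function. A *Cox law* has $\Lambda(t\mid z,w)=e^{\varphi z+\eta^Tw}\Lambda(t)$ and arbitrary $G$. Put $\beta=(\varphi,\eta)$, $\theta=e^\varphi$ and $z_\alpha=\Phi^{-1}(1-\alpha)$.

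Let $\tilde Z=(Z,W)$ and $\bar z(\beta,t)=E\{Y(t)e^{\beta^T\tilde Z}\tilde Z\}/E\{Y(t)e^{\beta^T\tilde Z}\}$. The Lin–Wei parameter $\beta^*=(\varphi^*,\eta^*)$ is the root of the population score[1,14]
$$E\int\{\tilde Z-\bar z(\beta,t)\}\,dN(t).\tag{1}$$
We regard it as defined when $P(X=\tau)>0$ and (1) has a root at which its derivative $-A$ is negative definite. The maximum partial likelihood estimator (MPLE) has asymptotic variance $A^{-1}BA^{-1}/n$, where $B$ is the variance of the score residual.

Let $l$ be the log partial likelihood divided by $n$. Without covariates and for $\alpha<1/2$, the robust likelihood limit of Shao and Guo is the root $U^L\ge\hat\varphi$ of
$$2n\{l(\hat\varphi)-l(U^L)\}=z_\alpha^2\hat B/\hat A,\tag{2}$$
where $\hat A,\hat B$ are the empirical versions of $A,B$ at the MPLE $\hat\varphi$. Ties are handled by Breslow's method. We set $U^L=-\infty$ if there is no experimental event, and $U^L=+\infty$ in the other cases without a unique finite MPLE.

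Consider an experimental record with an event at $X$. A *removal* replaces $(X,1)$ by $(X',0)$ with $X'\ge X$. A *postponement* replaces it by $(X',1)$ with $X'\ge X$. A statistic is *weakly monotone* if no removal increases it. It is *strongly monotone* if no removal or postponement increases it. We treat the two notions in parallel, and write $\mathcal D'\preceq\mathcal D$ if the data set $\mathcal D'$ arises from $\mathcal D$ by the changes allowed under the chosen notion.

For laws, $Q\preceq R$ means that a record from $Q$ can be obtained from a record from $R$ by possibly random allowed changes. Coupling the records gives, for every monotone $U$,
$$Q^n(U\ge u)\le R^n(U\ge u)\quad\text{whenever }Q\preceq R.\tag{3}$$

## 3 Information bound for monotone confidence limits

### 3.1 Improving a distribution

Let the experimental arm of $R$ have survival function $S^R=e^{-\Lambda^R}$ and censoring function $G$, both depending on $w$. Let $S^Q=e^{-\Lambda^Q}$ be another survival function, and put $\rho=S^R/S^Q$. We look for $Q\preceq R$ with experimental event hazard $\Lambda^Q$. Fix $w$.

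If $\rho$ is nonincreasing, then $d\Lambda^Q\le d\Lambda^R$. Turn an event at $t$ into a censoring at $t$ with probability $1-d\Lambda^Q/d\Lambda^R$. This gives the required hazard and changes mass $\int S^QG\,|d\rho|$.

Suppose only that $\int_0^tG\,d\rho\le0$ for all $t$. Let $y=S^RG$, $dF^R=y\,d\Lambda^R$ and
$$e(t)=-S^Q(t)\int_0^tG\,d\rho\ \ge0.$$
Then $de=y(d\Lambda^R-d\Lambda^Q)-e\,d\Lambda^Q$. Give $Q$ the event sub-distribution $F^Q=F^R-e$ and the censored records of $R$, with extra mass $e(\tau)$ at $(\tau,0)$. Its at-risk function is $y+e$, and $dF^Q=(y+e)\,d\Lambda^Q$, so its hazard is $\Lambda^Q$. Since $F^Q\le F^R$, the quantile coupling postpones each event or moves it to $(\tau,0)$. Also $\int|de|\le2\int|d\rho|$. This proves the following.

*Lemma 1.* Suppose that, for every $w$, $\rho$ is nonincreasing (weak case) or $\int_0^tG\,d\rho\le0$ for all $t$ (strong case). Then some $Q\preceq R$ has experimental event hazard $\Lambda^Q$ and is within total variation distance $2\sup_w\int|d\rho|$ of $R$.

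### 3.2 The monotone information

Fix a Cox law $P$. For its experimental arm write $\Lambda_w=e^{\varphi+\eta^Tw}\Lambda$, $S=e^{-\Lambda_w}$ and $G=G(\cdot\mid1,w)$. Define
$$\mu_z(dt,dw)=P(Z=z,\delta=1,X\in dt,W\in dw),$$
with $L^2$ inner product $\langle\cdot,\cdot\rangle_z$ and norm $\|\cdot\|_z$. For the control arm let
$$y_0(t)=E\{(1-Z)Y(t)e^{\eta^TW}\},\qquad \bar w(t)=\frac{E\{(1-Z)Y(t)e^{\eta^TW}W\}}{y_0(t)},\qquad A_0=\int(w-\bar w)^{\otimes2}d\mu_0 .$$
We call $P$ *regular* if $y_0(\tau)>0$, $\mu_1\ne0$ and $A_0$ is positive definite. The last condition is void without covariates. No smoothness of the censoring is assumed.

Let $\mathcal F$ be the space of functions $f(t,w)=\gamma(t)+b^Tw$ with $\gamma\in L^2(\Lambda)$. Regularity gives $\|f\|_1\le C\|f\|_0$ on $\mathcal F$. For $h\in L^2(\mu_1)$ put
$$r_h(t)=\theta E\{ZY(t)e^{\eta^TW}h(t,W)\},\qquad v_h=\int h\,(w-\bar w)\,d\mu_1,$$
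$$f_h=r_h/y_0+v_h^TA_0^{-1}(w-\bar w).$$
Then $\langle f_h,f\rangle_0=\langle h,f\rangle_1$ for all $f\in\mathcal F$. Define the continuous bilinear form
$$H(h,k)=\langle h,k\rangle_1+\langle f_h,f_k\rangle_0=\langle h,k\rangle_1+\int\frac{r_hr_k}{y_0}d\Lambda+v_h^TA_0^{-1}v_k.\tag{4}$$

In the weak case let $\mathcal K=\{h\in L^2(\mu_1):h\ge0\}$. In the strong case require also that $hS$ be nonincreasing in $t$ for each $w$. These conditions hold up to null sets, and $\mathcal K$ is a closed convex cone. With $\Pi$ denoting projection on $\mathcal K$, the *monotone information* is
$$\mathcal I=\max_{h\in\mathcal K}\{2\langle h,1\rangle_1-H(h,h)\}=\min_{f\in\mathcal F}\{\|\Pi(1-f)\|_1^2+\|f\|_0^2\}.\tag{5}$$

To verify the second equality, use $\|f_h\|_0^2\ge2\langle h,f\rangle_1-\|f\|_0^2$. For every $f$ this bounds the maximum by
$$\sup_{h\in\mathcal K}\{2\langle h,1-f\rangle_1-\|h\|_1^2\}+\|f\|_0^2=\|\Pi(1-f)\|_1^2+\|f\|_0^2.$$
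Conversely, strong concavity gives a unique maximizer $h$. Its first-order condition says $h=\Pi(1-f_h)$, so equality holds at $f=f_h$. Since $1\in\mathcal K$, we have $\mathcal I>0$.

Replacing $\mathcal K$ by $L^2(\mu_1)$ turns (5) into a least squares problem. Its value is the Cox information $\mathcal I_C=1/(A^{-1})_{11}$, and its maximizer is
$$h_C(t,w)=\mathcal I_C\,\big[A^{-1}\{(1,w)-\bar z(\beta,t)\}\big]_1.\tag{6}$$
Hence $\mathcal I\le\mathcal I_C$, with equality if and only if $h_C\in\mathcal K$.

We need two more facts about $\mathcal K$. Write $\nu_w(dt)=SG\,d\Lambda_w$ for the experimental event distribution given $w$.

First, let $\mathcal C$ be the convex cone of bounded $g$ such that $g\le0$ (weak case) or $\int_0^tgG\,d\Lambda_w\le0$ for all $t,w$ (strong case). Then
$$\langle h,g\rangle_1\le0\text{ for all }g\in\mathcal C\quad\Longrightarrow\quad h\in\mathcal K.\tag{7}$$
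Taking $g=-I\{h<0\}$ gives $h\ge0$. In the strong case, also take
$$g=I_\Gamma(w)\,S\,\{\nu_w(J_1)I_{J_2}(t)-\nu_w(J_2)I_{J_1}(t)\},$$
where $\Gamma$ is measurable and $J_1$ is a dyadic interval lying before another, $J_2$. For almost every $w$, the $\nu_w$-average of $hS$ over $J_1$ is then at least its average over $J_2$. Martingale convergence shows that $hS$ is nonincreasing. By (7) and the bipolar theorem, the closure of $\mathcal C$ contains the polar cone of $\mathcal K$. Therefore
$$\inf_{g\in\mathcal C}\|h-g\|_1\le\|\Pi h\|_1\quad\text{for every }h.\tag{8}$$

Second, enumerate as $h_1,h_2,\ldots$ the functions
$$I\{s_1<t\le s_2,\ w\in\Gamma\}\ \ \text{(weak)},\qquad I\{t\le s_2,\ w\in\Gamma\}e^{\Lambda_w(t)}\ \ \text{(strong)},\tag{9}$$
where $s_1,s_2\in[0,\tau]$ are rational multiples of $\tau$ and $\Gamma$ is a rational half-open box. Their nonnegative combinations are dense in $\mathcal K$. Indeed, suppose $\langle g,h_j\rangle_1\le0$ for all $j$. In the weak case $g\le0$. In the strong case $\int_0^t(g/S)\,d\nu_w\le0$ for all $t$ and almost all $w$. For $h\in\mathcal K$ we have $hS=\int_0^\infty I\{hS>u\}\,du$, and each level set is an initial interval in $t$. In both cases $\langle g,h\rangle_1\le0$ on $\mathcal K$, and density follows by separation.

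### 3.3 The lower bound

A *local sequence* at $P$ is a sequence of Cox laws $Q_n$, with uniformly bounded covariates and parameters $\beta_n=(\varphi_n,\eta_n)$ and $\Lambda_n$, such that
$$d_{TV}(Q_n,P)+|\beta_n-\beta|+\sup_t|\Lambda_n(t)-\Lambda(t)|=O(n^{-1/2}).$$
The censoring may change with $n$. An upper limit $U_n$ is *locally valid* if $\liminf Q_n^n(U_n\ge\varphi_n)\ge1-\alpha$ along every such sequence.

Let $U_n$ be monotone and locally valid. Fix $u>0$, a bounded $f=\gamma+b^Tw\in\mathcal F$ and $g\in\mathcal C$. Put $\epsilon=u/\sqrt n$, and take
$$\varphi_n=\varphi+\epsilon,\qquad\eta_n=\eta-\epsilon b,\qquad d\Lambda_n=e^{-\epsilon\gamma}d\Lambda.$$
Let $\Lambda^Q_w$ be the experimental hazard given by these parameters. Let $R_n$ have the covariates and censoring of $P$, the control hazard given by these parameters, and the experimental hazard
$$\Lambda^R_w(t)=\Lambda^Q_w(t)-\log\Big\{1+\epsilon\int_0^tg\,d\Lambda_w\Big\}.\tag{10}$$
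Here $d\rho=\epsilon g\,d\Lambda_w$. Lemma 1 therefore gives a local sequence $Q_n\preceq R_n$ with parameter $\varphi_n$. By (3),
$$R_n^n(U_n<\varphi+\epsilon)\le\alpha+o(1).$$

Relative to $P$, the law $R_n$ multiplies the control hazard by $1-\epsilon f+O(\epsilon^2)$ and the experimental hazard by $1+\epsilon(1-f-g)+O(\epsilon^2)$, uniformly. Under $P^n$ the log likelihood ratio is thus asymptotically $N(-u^2J/2,\,u^2J)$, where $J=\|1-f-g\|_1^2+\|f\|_0^2$. The Neyman–Pearson lemma gives
$$\limsup P^n(U_n<\varphi+u/\sqrt n)\le\Phi(u\sqrt J-z_\alpha).$$
Bounded functions are dense in $\mathcal F$, so (5) and (8) give $\inf J\le\mathcal I$. We have proved the following theorem.

*Theorem 1.* Let $P$ be a regular Cox law, and let $U_n$ be monotone and locally valid at $P$. Then for every $u>0$,
$$\limsup_n P^n\{\sqrt{n\mathcal I}\,(U_n-\varphi)<u\}\le\Phi(u-z_\alpha).$$

## 4 Monotone confidence intervals attaining the bound

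The optimal weight in (5) depends on the experimental arm, so estimating it can destroy monotonicity. We truncate the estimating functions to limit this effect. We then add a small multiple of a monotone statistic whose decrease absorbs what remains.

### 4.1 Construction and monotonicity

Let $m=2+\lceil\log n\rceil$. Fit the Cox model to the controls alone. This gives the MPLE $\hat\eta$, the Breslow estimator $\hat\Lambda$, and the empirical versions $\hat y_0,\hat w,\hat A_0$ of $y_0,\bar w,A_0$. Set $U_n=0$ unless $\hat\eta$ exists uniquely and
$$\max_i|W_i|\le m,\quad\max_ie^{\hat\eta^TW_i}\le m,\quad\hat\Lambda(\tau)\le m,\quad\hat y_0(\tau)\ge1/m,\quad\lambda_{\min}(\hat A_0)\ge1/m.$$
Removals and postponements do not affect these conditions, which we now assume.

Define the exposure measure and the log ratio of observed to expected events[15]:
$$\hat\nu(dt,dw)=n^{-1}\sum_iZ_iY_i(t)e^{\hat\eta^TW_i}\hat\Lambda(dt)\,I\{W_i\in dw\},\qquad\tilde\varphi=\log\frac{1+\sum_iZ_i\delta_i}{1+n|\hat\nu|}.$$
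The total mass $|\hat\nu|$ is at most $m^2$. Let $\tilde\theta=\min(e^{\tilde\varphi},m)$. Estimate $\mu_1$ by $\tilde\theta\hat\nu$, and the factor $e^{\Lambda_w(t)}$ in (9) by $\min[\exp\{\tilde\theta e^{\hat\eta^Tw}\hat\Lambda(t)\},m]$.

For $j,k\le m$ let $c_j=\langle h_j,1\rangle_1$ and $H_{jk}=H(h_j,h_k)$. Substituting the estimates, with sample averages in $r_h$, gives a vector $\hat c$ and, by the last expression in (4), a positive semidefinite matrix $\hat H$. Let
$$\hat a=\arg\max_{a\ge0}\{2a^T\hat c-a^T\hat Ha-|a|^2/m\},\qquad\hat\sigma^2=\max(\hat a^T\hat c,\,1/m).\tag{11}$$

Suppose $\mathcal D'\preceq\mathcal D$, and use primes for quantities computed from $\mathcal D'$. Then $\hat\nu'\ge\hat\nu$ and $\Delta=\tilde\varphi-\tilde\varphi'\ge0$. More precisely,
$$|\hat\nu'-\hat\nu|\le(m^2+1)\Delta,\qquad|\tilde\theta-\tilde\theta'|\le m\Delta.$$
Each factor in $\hat c$ and $\hat H$ is bounded by a power of $m$. So each entry changes by at most a power of $m$ times $\Delta$. For the integral in (4), use that $\hat r_h\,d\hat\Lambda$ is the time marginal of $\tilde\theta h\,d\hat\nu$. Strong concavity in (11) gives, in Euclidean and operator norms,
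$$|\hat a|\le m|\hat c|,\qquad|\hat a-\hat a'|\le m\{|\hat c-\hat c'|+\|\hat H-\hat H'\|\,|\hat a'|\}.\tag{12}$$
Consequently there is an exponent $k_0$, depending only on $\dim W$, such that
$$\sum_j|\hat a_j-\hat a_j'|+|\hat\sigma-\hat\sigma'|\le m^{k_0}\Delta.\tag{13}$$

For a nondecreasing function $L$, associate with $h_j$ the residual
$$\psi_j(O;L)=\begin{cases}I_\Gamma(W)\{N(s_2)-N(s_1)-L(X\wedge s_2)+L(X\wedge s_1)\}&\text{(weak)},\\ I_\Gamma(W)\big[1-\{1-N(s_2)\}e^{L(X\wedge s_2)}\big]&\text{(strong)}.\end{cases}$$
It is monotone in the corresponding sense, and $\psi_j(O;\Lambda_W)=\int h_j\,dM$ in the experimental arm. For a trial value $\phi$ put
$$T_j(\phi)=n^{-1}\sum_iZ_i\psi_j(O_i;e^{\phi+\hat\eta^TW_i}\hat\Lambda).$$
Let $[\cdot]$ denote truncation to $[-n^{-1/3},n^{-1/3}]$, and let $\omega_n=m^{k_0}(n^{-1/3}+|z_\alpha|n^{-1/2})$. We define $U_n$ as the root of
$$\Psi(\phi)=\omega_n(\tilde\varphi-\phi)+\sum_{j\le m}\hat a_j[T_j(\phi)]+z_\alpha\hat\sigma/\sqrt n.\tag{14}$$
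The function $\Psi$ decreases continuously and strictly from $+\infty$ to $-\infty$, so the root is unique. Since $T_j'\le T_j$ and $\hat a\ge0$, (13) gives
$$\Psi'(\phi)-\Psi(\phi)\le-\omega_n\Delta+(n^{-1/3}+|z_\alpha|n^{-1/2})m^{k_0}\Delta=0.$$
Hence $U_n'\le U_n$ on every data set.

### 4.2 Asymptotic distribution

Let $Q_n$ be a local sequence at a regular $P$. Population quantities now refer to $Q_n$ unless stated otherwise. Write $O_p^*(r)$ for $O_p(m^kr)$ with some fixed $k$. The conditions at the start of Section 4.1 hold with probability tending to one.

The expansions of Andersen and Gill[16] (1982), applied to the controls, give uniformly in $t$
$$\hat\eta-\eta_n=A_0^{-1}n^{-1}\sum_i(1-Z_i)\int(W_i-\bar w)\,dM_i+O_p(n^{-1}),$$
$$\hat\Lambda(t)-\Lambda_n(t)=n^{-1}\sum_i(1-Z_i)\int_0^t\frac{dM_i}{y_0}-(\hat\eta-\eta_n)^T\int_0^t\bar w\,d\Lambda_n+O_p(n^{-1}).\tag{15}$$
The remainders have this order because the covariates are bounded, $y_0$ is bounded below, and the risk-set averages converge uniformly at rate $n^{-1/2}$. Taylor's theorem therefore leaves $O_p(n^{-1})$. By Lenglart's inequality, so does replacing a risk-set average by its mean inside a martingale integral. All constants are uniform along $Q_n$.

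Fix $u$ and let $\hat L_w=e^{\varphi_n+u/\sqrt n+\hat\eta^Tw}\hat\Lambda$. Then $\sup|\hat L_w-\Lambda_w|=O_p(n^{-1/2})$. Conditionally on the treatment labels and the control records, the experimental records are iid. By Chebyshev's inequality, their average of $\psi_j(O;\hat L_W)-\psi_j(O;\Lambda_W)$ differs from its conditional mean by $O_p^*(n^{-1})$, uniformly in $j\le m$. With $\hat L$ held fixed, that mean is
$$-E\Big\{\int h_jY\,d(\hat L_W-\Lambda_W)\,\Big|\,Z=1\Big\}+O_p(n^{-1}).\tag{16}$$
In the weak case (16) has no remainder. In the strong case, expand the exponential and use the martingale $\{1-N(t)\}e^{\Lambda_W(X\wedge t)}$, which gives for $t\le s_2$
$$E\big[\{1-N(s_2)\}e^{\Lambda_W(X\wedge s_2)}Y(t)\mid W,Z=1\big]=E\big\{Y(t)e^{\Lambda_W(t)}\mid W,Z=1\big\}.$$

The paths $h_jY$ have uniformly bounded variation. We may therefore insert (15) into (16), integrating the remainders by parts. Uniformly in $j\le m$,
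$$T_j(\varphi_n+u/\sqrt n)=n^{-1}\sum_i\xi_i(h_j)-uc_j/\sqrt n+O_p^*(n^{-1}),\tag{17}$$
where $\xi(h)=Z\int h\,dM-(1-Z)\int f_h\,dM$ has mean zero and variance $H(h,h)$. In particular, the truncation in (14) is inactive with probability tending to one.

By (15), $\tilde\varphi-\varphi_n=O_p(n^{-1/2})$. The risk-set averages in $\hat c,\hat H$ are averages of products of bounded monotone processes, so they converge uniformly in $t$ at rate $n^{-1/2}$. Integration by parts handles the integrals against $\hat\Lambda-\Lambda_n$. Thus $\hat c-c$ and $\hat H-H$ are $O_p^*(n^{-1/2})$. Moreover, the entries of $c,H$ differ from their values at $P$ by $O(n^{-1/2})$. Let $a$ solve (11) with the values at $P$. The bound (12) gives $\hat a-a=O_p^*(n^{-1/2})$.

At $P$, stationarity under rescaling of $a$ shows that the maximum in (11) equals $a^Tc$. Hence
$$a^Tc\le2a^Tc-a^THa\le\mathcal I.$$
Any fixed finite nonnegative combination of the $h_j$ is feasible for large $m$, and its penalty tends to zero. Density gives $a^Tc\to\mathcal I$, and the last display then gives $a^THa\to\mathcal I$.

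Since $\omega_n\to0$, we obtain from (14) and (17)
$$\sqrt n\,\Psi(\varphi_n+u/\sqrt n)=n^{-1/2}\sum_i\xi_i\Big(\sum_ja_jh_j\Big)-u\mathcal I+z_\alpha\sqrt{\mathcal I}+o_p(1).$$
The summands are bounded by a power of $m$, so the first term converges to $N(0,\mathcal I)$ by Lyapunov's theorem. Finally, $U_n<\phi$ exactly when $\Psi(\phi)<0$. This gives the following theorem.

*Theorem 2.* For either notion of monotonicity and any $\alpha\in(0,1)$, the statistic $U_n$ defined by (14) is monotone for every $n$ and every data set. Along every local sequence at every regular Cox law,
$$\sqrt{n\mathcal I}\,(U_n-\varphi_n)\to N(z_\alpha,1)$$
in distribution. Thus $U_n$ is locally valid and attains the bound in Theorem 1.

Taking $\alpha=1/2$ gives a monotone point estimator. Using both $\alpha$ and $1-\alpha$ gives a two-sided CI with two monotone endpoints.

## 5 Misspecified Cox models

We call $U_n$ *robust* if $\liminf Q^n\{U_n\ge\varphi^*(Q)-\epsilon\}\ge1-\alpha$ for every $\epsilon>0$ and every fixed $Q$ at which $\varphi^*$ is defined. This is weaker than asymptotic coverage of the Lin–Wei parameter. Suppose that some $Q\preceq P$ has $\varphi^*(Q)>\varphi^*(P)$. Then (3) gives an $\epsilon_0>0$ such that every robust monotone limit satisfies
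$$\liminf_n P^n\{U_n\ge\varphi^*(P)+\epsilon_0\}\ge1-\alpha.\tag{18}$$
Such a limit does not approach $\varphi^*(P)$ at any rate.

### 5.1 Models with covariates

Let $P$ be a regular Cox law with $\mathcal I<\mathcal I_C$. Then $h_C\notin\mathcal K$, so (7) provides $g\in\mathcal C$ with $\langle h_C,g\rangle_1>0$. Apply Lemma 1 with $R=P$ and with $\Lambda^Q$ defined by (10) for a small $\epsilon>0$. We obtain $Q_\epsilon\preceq P$ at distance $O(\epsilon)$ from $P$. Its experimental hazard is that of $P$ multiplied by $1+\epsilon g+O(\epsilon^2)$.

Evaluate the score (1) of $Q_\epsilon$ at $\beta$. The proportional part of the hazard contributes zero, which leaves
$$\epsilon\int\{(1,w)-\bar z(\beta,t)\}\,g\,d\mu_1+O(\epsilon^2).$$
The derivative of the score tends to $-A$ as $\epsilon\to0$ and its argument tends to $\beta$. By (6),
$$\varphi^*(Q_\epsilon)=\varphi+\epsilon\langle h_C,g\rangle_1/\mathcal I_C+o(\epsilon),$$
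which exceeds $\varphi$ for small $\epsilon$. Hence we have the next theorem.

*Theorem 3.* For either notion of monotonicity, let $P$ be a regular Cox law with $\mathcal I<\mathcal I_C$. Then every robust monotone upper limit satisfies (18) at $P$, although the Cox model is correct there.

### 5.2 Two arms without covariates

A *smooth two-arm law* has no covariates and $0<P(Z=1)<1$. Before $\tau$, arm $z$ has event hazard $\lambda_z>0$ and censoring hazard $\chi_z\ge0$, both continuous on $[0,\tau]$. The event hazards need not be proportional. Let $y_z(t)=P(Z=z,X\ge t)$, let $F_z$ be the event sub-distribution of arm $z$, and define
$$\kappa(t)=\lambda_0(t)\{1+y_0(t)/y_1(t)\}+\chi_0(t)-\chi_1(t).$$
With $q(x,y)=x/(x+\theta y)$, the score is
$$\int q(y_0,y_1)\,d(F_0+F_1)-F_0(\tau).\tag{19}$$
Its empirical version is $\dot l=dl/d\varphi$.

Suppose first that $\kappa<0$ somewhere. Take a smooth nonzero $e\ge0$ supported in the part of $(0,\tau)$ where $\kappa<0$. Replace $F_1$ by $F_1-\epsilon e$, and hence $y_1$ by $y_1+\epsilon e$. For small $\epsilon$ this is achieved by postponing events. Integration by parts shows that the derivative of (19) at $\epsilon=0$ is
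$$-\int e\,q(1-q)\,\kappa\,dt>0.$$
The score decreases in $\varphi$, so $\varphi^*$ increases. Thus (18) holds for strong monotonicity.

For the positive result, consider the smallest monotone limit that is never below the robust likelihood limit:
$$\bar U(\mathcal D)=\sup_{\mathcal D'\preceq\mathcal D}U^L(\mathcal D').$$
This is a maximum over finitely many rank configurations, and its coverage is at least that of $U^L$. In the strong case assume $\min\kappa>0$. Put
$$d(\mathcal D,\mathcal D')=n^{-1}\sum_i(\delta_i-\delta_i'+X_i'-X_i).$$
Below, $c$ and $C$ are positive constants depending on $P$ and $\alpha$. We claim that, with probability tending to one,
$$\dot l(\varphi;\mathcal D')\le\dot l(\varphi;\mathcal D)-c\,d(\mathcal D,\mathcal D')+C\,n^{-1}\log n\tag{20}$$
for all $\mathcal D'\preceq\mathcal D$ and all $|\varphi-\varphi^*|\le2$.

We work on the event that $\hat y_0(\tau),\hat y_1(\tau),\hat F_0(\tau)\ge c$, that no ties occur before $\tau$, and that the following bound holds. For each arm and status, the empirical and true probabilities of every interval in $(0,\tau)$ of length $\ell$ differ by at most
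$$C\{\sqrt{\ell\log n/n}+n^{-1}\log n\}.\tag{21}$$
Bernstein's inequality and a union bound over a grid of mesh $1/n$ show that this event has probability tending to one.

Carry out the postponements first and the removals afterwards. Each removal lowers $\dot l$ by at least $c/n$, because $q\ge c$ and $q$ decreases in its second argument. It contributes at most $(1+\tau)/n$ to $d$. So it remains to prove (20) for postponements alone.

Let $t_1<\dots<t_D$ be the experimental event times, and let $t_1'\le\dots\le t_D'$ be the sorted postponed times. Then $t_k'\ge t_k$. Define
$$\hat y_{1k}(t)=n^{-1}\Big\{D-k+1+\sum_iZ_i(1-\delta_i)Y_i(t)\Big\},$$
$$\zeta_k(t)=q\{\hat y_0(t),\hat y_{1k}(t)\}+n\int_{[0,t]}\{q(\hat y_0,\hat y_{1k})-q(\hat y_0,\hat y_{1,k+1})\}\,d\hat F_0.$$
At time $t$, the experimental at-risk proportion in $\mathcal D'$ is $\hat y_{1k}(t)$, where $k$ is the first index with $t_k'\ge t$, or $D+1$ if there is none. At $t_k'$ this proportion is at least $\hat y_{1k}(t_k')$, with equality when there are no tied events. Telescoping the control terms in (19) therefore gives
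$$\dot l(\varphi;\mathcal D')-\dot l(\varphi;\mathcal D)\le n^{-1}\sum_k\{\zeta_k(t_k')-\zeta_k(t_k)\}.\tag{22}$$

Let $y_{1k}(t)=(D-k+1)/n+P(Z=1,\delta=0,X\ge t)$. The population version of $\zeta_k$ is $q(y_0,y_{1k})+\int_0^t\partial_2q(y_0,y_{1k})\,dF_0$. Its derivative is
$$-\frac{\theta y_0}{(y_0+\theta y_{1k})^2}\big\{y_{1k}(\lambda_0+\chi_0)+y_0\lambda_0-y_1\chi_1\big\}.$$
For $t\ge t_k$ we have $y_{1k}\ge y_1-o(1)$ uniformly. The expression in braces is then at least $y_1\kappa-o(1)$, so the derivative is at most $-c$.

The function $q$ is smooth on the relevant range. Over an interval of length $\ell$, the increments of $\zeta_k$ and of its population version therefore differ by at most a constant multiple of (21). With $\ell_k=t_k'-t_k$,
$$\zeta_k(t_k')-\zeta_k(t_k)\le-c\ell_k+C\{\sqrt{\ell_k\log n/n}+n^{-1}\log n\}\le-\tfrac c2\ell_k+C'n^{-1}\log n.$$
Summing in (22) proves (20).

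We now pass from the score to the confidence limit. We may assume $|\hat\varphi-\varphi^*|\le1/4$. For every $\mathcal D'\preceq\mathcal D$ we have $c\le-\ddot l\le C$ on $|\varphi-\varphi^*|\le2$, since the control events are unchanged. Data sets without an experimental event have $U^L=-\infty$ and can be ignored. For the others the MPLE $\hat\varphi'$ is finite, and (20) gives
$$\hat\varphi'\le\hat\varphi+Cn^{-1}\log n.\tag{23}$$

The scale factor in (2) is bounded over these data sets. Indeed, at $\theta'=e^{\hat\varphi'}\le C$ we have $c\theta'\le1-q\le C\theta'$, so $\hat A'\ge c\theta'$. The score equation gives $\hat F_1'(\tau)\le C\theta'$. The $i$th score residual is
$$\delta_i'\{Z_i-1+q(X_i')\}-(\theta')^{Z_i}\int_{[0,X_i']}\frac{Z_i-1+q}{\hat y_0+\theta'\hat y_1'}\,d(\hat F_0+\hat F_1'),$$
where $q=q(\hat y_0,\hat y_1')$. Its absolute value is at most $Z_i\delta_i'+C\theta'$. Thus $\hat B'\le C\theta'$, and $\hat B'/\hat A'\le C$.

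Consider any $\mathcal D'$ with $U^L(\mathcal D')\ge U^L(\mathcal D)\ge\hat\varphi$. By (2), $l$ drops by at most $C/n$ between $\hat\varphi'$ and $U^L(\mathcal D')$. By the curvature bound, that interval overlaps $[\varphi^*-2,\varphi^*+2]$ in length at most $C/\sqrt n$. Together with (23), this forces
$$\hat\varphi-C/\sqrt n\le\hat\varphi'\le U^L(\mathcal D')\le\hat\varphi+C/\sqrt n.$$
Evaluating (20) at $\hat\varphi'$ now gives $d(\mathcal D,\mathcal D')\le C/\sqrt n$. At most $Cn^{3/4}$ events are therefore removed or moved by more than $n^{-1/4}$.

It follows that $\hat F_1'\to F_1$ and $\hat y_1'\to y_1$, uniformly in time and in such $\mathcal D'$. The residuals converge uniformly to functions that are continuous in $X$ for each $(\delta,Z)$. Hence $\hat A'\to A$ and $\hat B'\to B$ uniformly. Expanding (2), we get
$$U^L(\mathcal D')=\hat\varphi'+z_\alpha\sqrt{B/n}\,/A+o_p(n^{-1/2})$$
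uniformly over these data sets, which include $\mathcal D$ itself. With (23), this completes the proof of the following theorem.

*Theorem 4.* Let $P$ be a smooth two-arm law, and let $\alpha<1/2$.

(a) For weak monotonicity, $\bar U-U^L=o_p(n^{-1/2})$.

(b) For strong monotonicity, $\bar U-U^L=o_p(n^{-1/2})$ if $\min\kappa>0$. This includes every such law with equal censoring hazards in the two arms.

(c) If $\kappa(t)<0$ for some $t$, then every robust strongly monotone upper limit satisfies (18).

### 5.3 Parameters that do not depend on censoring

The Lin–Wei parameter depends on the censoring distribution[14]. One might hope to avoid Theorem 4(c) by choosing a parameter $\vartheta(\lambda_0,\lambda_1)$ of the event hazards alone. Suppose that a strongly monotone statistic converges in probability to $\vartheta$ under every smooth two-arm law.

Take experimental hazards $\lambda^Q,\lambda^R$ with $\lambda^Q(0)<\lambda^R(0)$. Then $\rho=S^R/S^Q$ decreases strictly on some $[0,t_0]$ with $t_0<\tau$. Choose a continuous censoring hazard that vanishes on $[0,t_0/2]$ and is so large afterwards that
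$$G(t_0)\int_0^\tau|d\rho|\le1-\rho(t_0/2).$$
Then $\int_0^tG\,d\rho\le0$ for all $t$, and Lemma 1 gives $Q\preceq R$. The law $Q$ keeps the censoring sub-density of $R$, so it is also smooth. By (3), $\vartheta(\lambda_0,\lambda^Q)\le\vartheta(\lambda_0,\lambda^R)$.

Any positive continuous hazard can be given an arbitrarily small positive value at zero while its survival curve changes arbitrarily little. If $\vartheta$ is continuous, the inequality therefore holds for every pair of hazards, in both directions. We obtain our last theorem.

*Theorem 5.* Suppose that a strongly monotone statistic is consistent for a real parameter $\vartheta(\lambda_0,\lambda_1)$ under all smooth two-arm laws. Then $\vartheta(\lambda_0,\lambda_1')\le\vartheta(\lambda_0,\lambda_1)$ whenever $\lambda_1'(0)<\lambda_1(0)$. If $\vartheta$ is also continuous in the experimental survival curve for the uniform norm, then it does not depend on $\lambda_1$.

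The theorem applies to the risk difference at a fixed time and to the difference in restricted mean survival. It also applies to the average hazard ratio[17] $\int_0^\tau S_0\,dS_1\big/\int_0^\tau S_1\,dS_0$, where $S_z$ is the survival function of arm $z$.

## 6 Examples

### 6.1 The robust likelihood limit is not monotone

Start with $100K$ controls and $10K$ experimental participants. Two experimental events occur first. Then all but $K$ controls are censored, one control event occurs, and everyone else is censored at $\tau$. Compare this with the data set in which one experimental event is removed.

With $k$ experimental events and $K\to\infty$, the log partial likelihood converges, up to a constant, to
$$k\log\{\theta/(10+\theta)\}-\log(1+10\theta).$$
The ratio $\hat B/\hat A$ converges to $\sum(Z_i-p_i)^2/\sum p_i(1-p_i)$. These sums run over the events, with $p_i=\hat\theta/(10+\hat\theta)$ for an experimental event and $p_i=10\hat\theta/(1+10\hat\theta)$ for the control event.

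| Experimental events | $\hat\theta$ | $\hat B/\hat A$ | Upper 97.5% limit for $\varphi$ |
|---|---|---|---|
| 2 | $5+\sqrt{27}$ | 2.89 | 9.2 |
| 1 | 1 | 10 | 21.7 |

For large $K$, the removal raises the limit because it increases the scale factor.

### 6.2 Two arms under proportional hazards

Without covariates, $h_C=q=y_0/(y_0+\theta y_1)$ and $H(h,h)=\int h^2q^{-1}d\mu_1$. Thus
$$\mathcal I=\mathcal I_C-\min_{h\in\mathcal K}\int(h-q)^2q^{-1}d\mu_1.$$
Weak monotonicity costs nothing. For strong monotonicity, the optimal $hS$ is the decreasing regression of $qS$ with weight $d\mu_1/(qS^2)$. The optimal procedure is therefore a log-rank procedure with isotonized weights.

If $\theta y_1\le y_0$ throughout, then $1/2\le q\le1$. Constant $h$ and Kantorovich's inequality give $\mathcal I\ge\frac89\mathcal I_C$, whatever the censoring.

### 6.3 Covariate adjustment

Let $\varphi=\eta=0$, with no censoring before $\tau$. Let $(Z,W)$ be uniform on $(0,-1),(0,1),(1,k),(1,2k)$, where $k\ge2$. The choices
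$$f=\frac{1+kw}{3+k^2},\qquad h=\frac{2I\{w=k\}}{3+k^2}$$
give equal values on the two sides of (5), for both notions of monotonicity. In units of $P(\delta=1)$,
$$\mathcal I=\frac1{2(3+k^2)},\qquad\mathcal I_C=\frac{4+k^2}{2(8+11k^2)}.$$
The ratio $\mathcal I/\mathcal I_C$ is 0.69 at $k=3$ and tends to zero as $k\to\infty$.

A loss can also occur under randomization. Let $Z$ be independent of a binary $W$, with $\varphi\eta\ne0$ and no censoring before $\tau$. The log odds ratio between $Z$ and $W$ in the risk set at time $t$ is $-\Lambda(t)(e^\varphi-1)(e^\eta-1)$. It has constant sign, so the off-diagonal entry of $A$ is nonzero. By (6), $h_C$ has a nonzero slope in $w$ and is negative at some sufficiently distant value $w_0$.

Now give $w_0$ a small probability, independently of $Z$. By continuity, $h_C(\cdot,w_0)$ remains negative. Theorem 3 applies, so no robust upper limit for this randomized trial is both consistent and weakly monotone.

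## 7 Discussion

Under the Cox model, monotonicity in the experimental arm is achievable at every regular law, and (5) gives its exact first-order cost. Under misspecification, the outcome depends on the analysis. For the unadjusted comparison of two arms with continuous hazards and equal censoring, a monotone version of the robust likelihood limit loses nothing to first order. With covariate adjustment, or with unequal censoring and postponed events, a consistent robust monotone limit may not exist.

Theorem 5 also bears on the choice of estimand. Dependence on censoring is usually counted as a defect of the Cox parameter. When neither the hazards nor the censoring are modeled, however, a continuous and informative parameter that is free of censoring cannot be estimated consistently by a strongly monotone statistic.

Our monotonicity statements are exact, but the coverage statements are asymptotic. The tuning constants in (14) were chosen for the proof and would need calibration before use, and we report no simulations. We have not treated sampling weights, changes to the control records, or the boundary case $\min\kappa=0$. With covariates, Theorem 3 gives a necessary condition for a consistent robust monotone limit, and we do not claim that it is sufficient.
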